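# The cost of minimum phase over a range of dispersion and implications for Kramers–Kronig transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider periodic band-limited fields that must be of minimum phase for every chromatic dispersion in an interval of normalized length $D$, apart from a mean of $w\ge0$ windings around the origin per degree of freedom. White Gaussian noise is added to the field, the average signal-to-noise ratio is $\rho$, and the period tends to infinity. Put $L=\ln\min(D,1/w)$. We prove that as $L\to\infty$, uniformly in $\rho$, the capacity per degree of freedom is at least $\log_2(1+\rho/L)-o(1)$ bits and at most $\log_2(1+\rho/L)+0.42+o(1)$ bits. When also $\rho/L\to\infty$, the loss relative to unconstrained coherent transmission is $\log_2L+o(1)$ bits. The upper bound holds for every modulation format, even with a coherent receiver. The lower bound uses the received intensity only.

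## I. Introduction

A band-limited single-sideband field that never winds around the origin is of minimum phase, so its phase can be computed from its intensity. Mecozzi [1] showed that the absence of windings characterizes minimum phase, and applied this to the Kramers–Kronig (KK) scheme [2]. He conjectured that the scheme loses about two bits per degree of freedom to coherent transmission at high signal-to-noise ratio (SNR). The conjecture assumes that chromatic dispersion is compensated before the photodiode.

A main attraction of the KK receiver, however, is that dispersion can be compensated after detection. A transmitter that does not know the fiber length, or that serves receivers along the fiber, must then keep its signal of minimum phase over a whole range of dispersion. The effects of dispersion and of large signal peaks have been studied for particular formats [3]–[5], and the winding rate of a Gaussian signal with a carrier goes back to Rice [6]. These works leave open whether a suitably shaped signal can tolerate an arbitrary range of dispersion at bounded cost. The one-bit bound on the loss of direct detection [7], [8] does not decide this, because it imposes no minimum phase constraint. We know of no earlier bound for this problem that covers all formats and worsens with the range of dispersion.

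We show that the cost is unbounded and determine its asymptotic value. Let $D$ be the normalized range of dispersion, $w$ the tolerated winding rate, $\rho$ the SNR in white Gaussian field noise, and $L=\ln\min(D,1/w)$. For periodic signals of long period, the capacity $\mathcal C$ in nats per degree of freedom satisfies

$$\ln(1+\rho/L)-o(1)\le\mathcal C\le\Psi(\rho/L)+o(1),\qquad \Psi(S)=\ln\Big(1+\tfrac S2+\sqrt{S+\tfrac{S^2}4}\Big).\tag{1}$$

Throughout, $o(1)$ is bounded by a function of $L$ alone that vanishes as $L\to\infty$. The two main terms differ by at most $\ln(4/3)$, and their difference vanishes as $\rho/L\to\infty$. At high SNR the constraint therefore divides the SNR by $(1+o(1))L$. In particular, no constant-loss statement such as that conjectured in [1] extends to uncompensated links of arbitrary unknown length.

Section II sets up the model and turns the winding condition into a local test. Section III proves the upper bound, which is the main contribution. Section IV proves the lower bound and draws the consequences.

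## II. Minimum phase in the presence of dispersion

We use the periodic model of [7], with time measured in units of the inverse bandwidth. A vector $x\in\mathbb C^n$ represents the field

$$E_x(t)=\frac1{\sqrt n}\sum_{k=0}^{n-1}x_ke^{-2\pi if_kt},\qquad f_k=k/n,$$

of period $n$ and power $\|x\|^2/n$. This is a polynomial in $z=e^{-2\pi it/n}$. Let $N(x)$ be its number of zeros in $|z|<1$, with $N(0)=0$. If $E_x$ has no real zeros, $N(x)$ is the number of windings per period, by the argument principle as in [1]. Minimum phase means $N(x)=0$.

Let $F=\operatorname{diag}(f_k)$. Dispersion acts by the unitary matrix $U_\xi=\exp(i\xi F^2)$. For a fiber of length $\ell$ and dispersion coefficient $\beta_2$, used over a bandwidth $B$, one has $|\xi|=2\pi^2|\beta_2|B^2\ell$.

A random input $X\in\mathbb C^n$ is **admissible** if

$$\mathbb E\|X\|^2\le n,\qquad \mathbb E\,N(U_\xi X)\le wn\quad\text{for every }\xi\in[0,D].\tag{2}$$

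The case $w=0$ is strict minimum phase, and then $L=\ln D$. The received vector is $Y_\xi=U_\xi X+Z$, where $Z$ is independent of $X$ and has independent circular Gaussian entries of variance $1/\rho$. The receiver knows $\xi$. The mutual information $I(X;Y_\xi)=I(X;X+Z)$ does not depend on $\xi$.

For $y\in\mathbb C^2$ define the 3-Lipschitz function

$$\Phi(y)=|y_2|-|y_1|-\tfrac12|y_1+y_2|.$$

The first lemma adapts the classical inequality $\operatorname{Re}(zp'/p)\le n/2$, valid on $|z|=1$ for polynomials of degree at most $n$ without zeros in the disc.

**Lemma 1.** *The fraction of times $t$ at which $\Phi\big(E_{(1-F)x}(t),E_{Fx}(t)\big)>0$ is at most $2N(x)/n$.*

*Proof.* Let $x\ne0$, write $E_x(t)=p(z)$, and let $z_j$ be the zeros of $p$. The two arguments of $\Phi$ satisfy $y_1+y_2=p$ and $y_2=zp'/n$. Where $p=0$ we have $\Phi=0$. Elsewhere on $|z|=1$,

$$2\operatorname{Re}\frac{zp'}p=\deg p+\sum_j\frac{1-|z_j|^2}{|z-z_j|^2}\le n+n\Pi,\qquad \Pi=\frac1n\sum_{|z_j|<1}\frac{1-|z_j|^2}{|z-z_j|^2}.$$

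Hence $|y_2|^2-|y_1|^2=2\operatorname{Re}(y_2\bar p)-|p|^2\le|p|^2\Pi$. Since $|y_1|+|y_2|\ge|p|$, this gives $|y_2|-|y_1|\le|p|\Pi$. Thus $\Phi>0$ requires $\Pi>1/2$. The mean of $\Pi$ on the circle is $N(x)/n$, and Markov's inequality concludes the proof. ∎

For the rest of this section and in Section III, we assume that $D$ is a large integer, $w\le1/D$, $L=\ln D$ and $n\ge D$. Theorem 1 will be reduced to this case. Fix $\varepsilon\in(0,1/10)$ and put

$$\gamma=\varepsilon/10,\qquad K=\varepsilon^{-3},\qquad H=D^{1-\varepsilon}.$$

The letters $C,c$ denote positive constants depending only on $\varepsilon$, and $\nu$ denotes a quantity of the form $CD^{-c}$. All three may change from line to line. In particular, a fixed power of $L$ times $\nu$ is again $\nu$.

We apply the test on the grid $V=\mathbb Z_n\times\{1,\dots,D\}$, measuring $|t-t'|$ modulo $n$. Write $\langle x,y\rangle=\sum x_k\bar y_k$. For $v=(t,\xi)\in V$ let

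$$e_v=n^{-1/2}\big(e^{2\pi if_kt-i\xi f_k^2}\big)_k,\qquad T_vx=\big(\langle x,(1-F)e_v\rangle,\ \langle x,Fe_v\rangle\big).$$

Then $\langle x,e_v\rangle=E_{U_\xi x}(t)$, and for each $\xi$ the vectors $e_{(t,\xi)}$ form an orthonormal basis. Call $v,v'$ **near** if $|\langle F^je_v,e_{v'}\rangle|>D^{-\gamma}$ for some $j\in\{0,1,2\}$.

We use three standard estimates, with absolute constants.

- *Kusmin–Landau* [9, Th. 2.1]. If $g'$ is monotone on an interval $J$ and stays at distance at least $\lambda>0$ from the integers, then $|\sum_{k\in J}e^{2\pi ig(k)}|\le C/\lambda$.
- *Van der Corput* [9, Th. 2.2]. If $|g''|=\lambda>0$ on $J$, the same sum is at most $C(|J|\lambda^{1/2}+\lambda^{-1/2})$.
- *Large sieve* [10]. If $\lambda_j\in[-2,2]$ and no interval of length $1/D$ contains more than $\mu$ of them, then $\sum_{\xi=1}^D|\sum_jb_je^{i\lambda_j\xi}|^2\le CD\mu\sum_j|b_j|^2$. This follows from the usual form by splitting the $\lambda_j$ into $\mu$ families, each $1/D$-separated.

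**Lemma 2.**

*(a) Each $v$ is near at most $CD^{4\gamma}$ points.*

*(b) The matrix $\Xi_{vv'}=\langle e_v,e_{v'}\rangle^2$ satisfies*

$$\sum_{v'}|\Xi_{vv'}|=D,\qquad\sum_{v'}|\Xi_{vv'}|^2\le CL,\qquad\sum_{v':\,|t-t'|>D}|\Xi_{vv'}|\le C,\qquad\|\Xi\|_{\rm op}\le C\sqrt D.$$

*(c) For every complex $n\times n$ matrix $G$ and integer $j$,*

$$\sum_v\big|\langle[G,e^{ijF}]e_v,e_v\rangle\big|^2\le Cj^2\|G\|_{\rm HS}^2 .$$

*Proof.* Apply van der Corput's estimate with $\lambda=|\xi-\xi'|/(\pi n^2)$ and sum by parts. Since $|\xi-\xi'|\le n$, we get

$$|\langle F^je_v,e_{v'}\rangle|\le C(1+|\xi-\xi'|)^{-1/2},\qquad j=0,1,2.$$

Also $\sum_{t'}|\langle F^je_v,e_{v'}\rangle|^2\le1$ for each $\xi'$, with equality for $j=0$. These facts give (a) and the first two claims of (b). For $|t-t'|>D$, Kusmin–Landau with $\lambda=c|t-t'|/n$ gives $|\langle e_v,e_{v'}\rangle|\le C/|t-t'|$, and the third claim follows.

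Since $\Xi$ is the Gram matrix of the vectors $e_v\otimes e_v$, the last claim amounts to

$$\sum_{t,\xi}\Big|\frac1n\sum_{k,l}G_{kl}\,e^{-2\pi i(k+l)t/n+i\xi(f_k^2+f_l^2)}\Big|^2\le C\sqrt D\,\|G\|^2_{\rm HS}.$$

Summation over $t$ separates the residues of $k+l$ modulo $n$ and leaves a factor $1/n$. Each residue contains at most two values of $k+l$. For a fixed value, $f_k^2+f_l^2$ equals a constant plus $(k-l)^2/(2n^2)$. The large sieve therefore applies with $\mu\le Cn/\sqrt D$, and proves the claim.

For (c), the entries of the commutator have modulus at most $|j||k-l||G_{kl}|/n$. Summation over $t$ now separates the residues of $m=k-l$. For fixed $m\ne0$, the frequencies $f_k^2-f_l^2$ have spacing $2|m|/n^2$, so $D\mu\le D+n^2/|m|$. The coefficient of $|G_{kl}|^2$ is thus at most $Cn^{-1}(jm/n)^2(D+n^2/|m|)\le Cj^2$. ∎

## III. An upper bound for every modulation format

Minimum phase signals do not form a convex set and need not have small peaks. We therefore argue indirectly, by estimating $X$ from an observation whose quality improves continuously. If $X$ carries too much information, the estimate responds strongly to the observation noise. A noise fluctuation of probability well above $1/D$ can then drag the estimated field at a given grid point through the origin. We show that the true field follows the estimate, which contradicts Lemma 1.

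Until Theorem 1, let $X$ be a bounded random vector with

$$\mathbb E\|X\|^2\le2n,\qquad\frac1{|V|}\sum_v\mathbb P\big(\Phi(T_vX)>0\big)\le\frac2D.\tag{3}$$

Identify $\mathbb C^n$ with $\mathbb R^{2n}$, with scalar product $x\cdot y=\operatorname{Re}\langle x,y\rangle$. A real-linear operator $G$ is the sum of a complex-linear part $G^+$ and an antilinear part $G^-$, where $G^\pm=(G\mp iGi)/2$. If $G$ is symmetric, then $G^+$ is Hermitian, and its complex trace is half the real trace of $G$. The map $G\mapsto G^+$ preserves positivity.

Observe $O_s=sX+W_s$, where $W$ is a standard Brownian motion in $\mathbb R^{2n}$ independent of $X$. Let $M_s$ and $\Gamma_s$ be the conditional mean and real covariance of $X$ given $\mathcal F_s=\sigma(O_r:r\le s)$. This process is Eldan's stochastic localization [11], in the form of [12].

By the filtering equations [13], $B_s=O_s-\int_0^sM_r\,dr$ is an $(\mathcal F_s)$-Brownian motion and $dM_s=\Gamma_s\,dB_s$. Also $M_\infty=X$ and $\Gamma_\infty=0$. The law of total covariance gives

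$$\mathbb E\Big[\int_r^{r'}\Gamma_s^2\,ds\,\Big|\,\mathcal F_r\Big]=\mathbb E[\Gamma_r-\Gamma_{r'}\mid\mathcal F_r].\tag{4}$$

Put $\alpha(s)=\mathbb E\operatorname{tr}\Gamma_s/(2n)$. Then

$$\alpha\le\min(1,1/s),\qquad-\alpha'=\frac{\mathbb E\operatorname{tr}\Gamma_s^2}{2n}\ge\alpha^2,\qquad I(X;O_\rho)=n\int_0^\rho\alpha\,ds.\tag{5}$$

The first relation comes from the estimators $0$ and $O_s/s$, and the second from (4). The third is the identity of Guo, Shamai and Verdú [14].

We describe the rare fluctuations by a change of measure. Fix $r\in[1/L,L]$ and a deterministic function $\varphi\ge0$, supported in $[r,Kr]$, such that

$$\int\varphi^2\,ds\le2(1-2\varepsilon)L,\qquad\varphi^2\le2L^2.\tag{6}$$

A **control** assigns to each $v$ a progressively measurable process $u_s(v)\in\mathbb C^2$ whose two components have modulus at most $\varphi(s)$. Since $T_v^*u=(u_1(1-F)+u_2F)e_v$, we have $\|T_v^*u_s\|\le\varphi(s)$. Set

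$$\Lambda_s(v)=\exp\Big(\int_0^sT_v^*u\cdot dB-\frac12\int_0^s\|T_v^*u\|^2\Big),$$

with the convention that the control is switched off if $\Lambda_s(v)$ reaches $H$. Thus $\Lambda_s(v)\le H$ and $\mathbb E\Lambda_s(v)=1$.

Let $\mathbb Q$ be the law obtained by choosing $v$ uniformly in $V$ and then weighting $\mathbb P$ by $\Lambda_\infty(v)$. By Girsanov's theorem, $B'_s=B_s-\int_0^sT_v^*u$ is a Brownian motion under $\mathbb Q$, given $v$.

The next lemma shows that a single operator cannot adapt to the fluctuations at all the grid points. The proof of (9) borrows the counting of four-cycles from the theory of quasi-random graphs [15].

**Lemma 3.** *The control is switched off with $\mathbb Q$-probability at most $\nu$. Moreover, let $G$ be any random real-linear operator, the same for all $v$, with $\mathbb E\|G\|_{\rm HS}^2\le\beta^2n$. For all $s$ and all integers $j$,*

$$\Big|\mathbb E\,\frac1{|V|}\sum_v(\Lambda_s(v)-1)\langle G^+e_v,e_v\rangle\Big|\le\beta\nu,\tag{7}$$

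$$\mathbb E_{\mathbb Q}\big|\langle[G^+,e^{ijF}]e_v,e_v\rangle\big|\le|j|\beta\nu,\tag{8}$$

$$\mathbb E_{\mathbb Q}\big|\langle G^-e_v,e_v\rangle\big|\le\beta\nu.\tag{9}$$

*Proof.* Under $\mathbb Q$, the process $\ln\Lambda_s$ is a continuous martingale of quadratic variation at most $2L$, plus a drift of at most $(1-2\varepsilon)L$. By the exponential martingale inequality, it reaches $(1-\varepsilon)L$ with probability at most $e^{-\varepsilon^2L/4}$.

A product $\prod_i\Lambda_s(v_i)$ equals a positive martingale of mean one times

$$\exp\sum_{i<j}\int_0^s T_{v_i}^*u(v_i)\cdot T_{v_j}^*u(v_j).$$

If $v_i,v_j$ are not near, their integrand is at most $C\varphi^2D^{-\gamma}$ in modulus. Hence, for up to four points no two of which are near,

$$\mathbb E\prod_i\Lambda_s(v_i)=1+O(LD^{-\gamma}).\tag{10}$$

The average in (7) equals $\operatorname{tr}(G^+\Sigma)$, where $\Sigma=|V|^{-1}\sum_v(\Lambda_s(v)-1)e_ve_v^*$. By (10), Lemma 2 and $|V|=nD$,

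$$\mathbb E\|\Sigma\|_{\rm HS}^2=\frac1{|V|^2}\sum_{v,v'}\big(\mathbb E\Lambda_s(v)\Lambda_s(v')-1\big)|\Xi_{vv'}|\le\frac{C(LD^{1-\gamma}+HD^{4\gamma})}{nD}\le\frac\nu n.$$

Cauchy–Schwarz gives (7). Likewise, $\mathbb E\Lambda_\infty^2\le H$ and Lemma 2(c) bound the left side of (8) by $C|j|\beta\sqrt{H/D}$.

For (9), write $\Lambda_v=\Lambda_\infty(v)$ and $G^-x=\mathsf G\bar x$ with $\mathsf G$ a complex matrix. Then $\langle G^-e_v,e_v\rangle=\langle\mathsf G,e_v\otimes e_v\rangle$. For suitable random phases $\theta_v$,

$$\sum_v\Lambda_v|\langle G^-e_v,e_v\rangle|\le\|G\|_{\rm HS}\Big(\sum_{v,v'}\theta_v\bar\theta_{v'}\Lambda_v\Lambda_{v'}\Xi_{vv'}\Big)^{1/2}.$$

It suffices to bound the mean of the double sum by $\nu D|V|$.

Obtain $P$ from $\Xi$ by setting to zero the entries for which $v,v'$ are near or $|t-t'|>D$. The deleted part has absolute row sums at most $CD^{4\gamma}$. It therefore contributes at most $CHD^{4\gamma}|V|\le\nu D|V|$, and $\|P\|_{\rm op}\le C\sqrt D$.

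The remaining contribution $J$ is the value of the Hermitian form $\hat P_{vv'}=\sqrt{\Lambda_v\Lambda_{v'}}\,P_{vv'}$ at a vector $h$ with $|h_v|^2=\Lambda_v$. We have $|J|^2\le\|h\|^2\langle\hat P^2h,h\rangle$, and the entries of $\hat P^2$ vanish for $|t-t'|>2D$. Hence

$$|J|\le\Big(\sum_v\Lambda_v\Big)^{1/2}\Big(\sum_{v,v':\,|t-t'|\le2D}\Lambda_v\Lambda_{v'}\Big)^{1/4}\big(\operatorname{tr}\hat P^4\big)^{1/4}.\tag{11}$$

The first sum has mean $|V|$. The second has mean at most $CD^2|V|$, by (10) and Lemma 2(a). For the third factor, write the indices $1,\dots,4$ for $v_1,\dots,v_4$:

$$\mathbb E\operatorname{tr}\hat P^4=\operatorname{tr}P^4+\sum P_{12}P_{23}P_{34}P_{41}\big(\mathbb E\Lambda_1\Lambda_2\Lambda_3\Lambda_4-1\big).$$

In a nonzero term, consecutive points are not near. There are three contributions.

- We have $\operatorname{tr}P^4\le\|P\|_{\rm op}^2\|P\|_{\rm HS}^2\le CDL|V|$.
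- If neither $v_1,v_3$ nor $v_2,v_4$ are near, (10) applies. The matrix $(|P_{vv'}|)$ has norm at most $D$, so these terms total at most $CLD^{-\gamma}\cdot D^2L|V|$.
- Otherwise use $\mathbb E\Lambda_1\Lambda_2\Lambda_3\Lambda_4\le H^2\,\mathbb E\Lambda_1\Lambda_2\le2H^2$. Since $\sum_{v_2}|P_{12}P_{23}|\le CL$ by Cauchy–Schwarz, these terms total at most $CH^2D^{4\gamma}L^2|V|$.

Thus $\mathbb E\operatorname{tr}\hat P^4\le\nu D^2|V|$. Hölder's inequality in (11) gives $\mathbb E|J|\le\nu D|V|$, as required. ∎

Let $A_s=T_v\Gamma_sT_v^*$, a positive semidefinite operator on $\mathbb C^2=\mathbb R^4$. Then

$$d(T_vM_s)=A_su_s\,ds+T_v\Gamma_s\,dB'_s.$$

The drift alone leads to the point $y^{\rm end}=T_vM_r+\int_r^{Kr}A_su_s\,ds$.

**Lemma 4.** *For every control and every $x>0$,*

$$\mathbb Q\big(|T_vX-y^{\rm end}|\ge x\big)\le\frac C{rx^2}+\nu.$$

*Proof.* The difference is $\int_r^\infty T_v\Gamma_s\,dB'_s$. By (5), $\int_0^\infty\mathbb E\operatorname{tr}\Gamma_s^2\,ds\le2n$. We can therefore choose deterministic times $r_0<\dots<r_m$, with $m\le CL^4$, such that

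$$r/2\le r_0\le r,\qquad r_m\ge Kr,\qquad r_{j+1}-r_j\le L^{-3}\ \ (j<m),\qquad\mathbb E\operatorname{tr}\Gamma_{r_j}^2\le4nL^3.$$

Put $r_{m+1}=\infty$. For $s\in[r_j,r_{j+1})$, let $\chi_s$ be the indicator of $\Lambda_s\le2\Lambda_{r_j}$. On each finite interval, $\ln\Lambda$ has quadratic variation at most $2/L$ and $\mathbb Q$-drift at most $1/L$. After $r_m$ it is constant. So $\chi\equiv1$ outside an event of $\mathbb Q$-probability at most $me^{-cL}\le\nu$.

The Itô isometry and (4) give

$$\mathbb E_{\mathbb Q}\Big|\int_r^\infty\chi_sT_v\Gamma_s\,dB'_s\Big|^2\le\frac2{|V|}\sum_v\sum_{j=0}^m\mathbb E\Big[\Lambda_{r_j}(v)\operatorname{tr}T_v(\Gamma_{r_j}-\Gamma_{r_{j+1}})T_v^*\Big].$$

For symmetric $G$,

$$\operatorname{tr}T_vGT_v^*=2\big\langle\big((1-F)G^+(1-F)+FG^+F\big)e_v,e_v\big\rangle.$$

By (7), replacing every $\Lambda_{r_j}$ by $1$ changes the bound by at most $\nu$. The sum then telescopes and is at most $2\,\mathbb E\operatorname{tr}\Gamma_{r_0}/n=4\alpha(r_0)\le8/r$. Since $r\le L$, the second moment is at most $C/r$. Chebyshev's inequality concludes the proof. ∎

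Let $\tilde\Gamma_s$ be $\Gamma_s$ with its eigenvalues truncated at $K/s$, and put

$$a_s=\langle\tilde\Gamma_s^+e_v,e_v\rangle\in[0,K/s],\qquad\tilde\alpha(s)=\frac{\mathbb E\operatorname{tr}\tilde\Gamma_s}{2n}=\frac1{|V|}\sum_v\mathbb E\,a_s .$$

Let $\lambda_s$ be the least eigenvalue of $A_s$. The following lemma says that a control able to move the field value can move $T_vM_s$ in every direction.

**Lemma 5.** *For $s\in[r,Kr]$ we have $\lambda_s\ge cr^2a_s^3-\omega_s$, where $\omega_s\ge0$ and, for every control, $\mathbb E_{\mathbb Q}\,\omega_s\le\nu$.*

*Proof.* Write $e=e_v$, $G=(r/K)\tilde\Gamma_s^+$ and $a=\langle Ge,e\rangle$, so that $0\le G\le1$. For a unit vector $u\in\mathbb C^2$ let $\ell(f)=u_1(1-f)+u_2f$. Functions of $f$ act as the same functions of $F$. With $\mu=\langle G\ell e,\ell e\rangle$, the inequality $\Gamma_s\ge\tilde\Gamma_s$ gives

$$u\cdot A_su\ge\frac Kr\mu-C\sum_{j,k\in\{0,1\}}|\langle F^j\tilde\Gamma_s^-F^ke,e\rangle|.\tag{12}$$

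The last sum has $\mathbb Q$-mean at most $\nu$, by (9) and $\|\tilde\Gamma_s\|_{\rm op}\le KL$.

Let $f_*$ minimize $|\ell|$ on $[0,1]$. Then $|\ell(f)|\ge|f-f_*|/8$ on $[0,1]$. Indeed, $2|\ell(f)|\ge|u_2-u_1||f-f_*|$, while $|u_2-u_1|\le1/4$ implies $|\ell|\ge2^{-1/2}-1/4$.

For $\delta\in[1/n,1]$ set $g=\bar\ell/(|\ell|^2+\delta^2)$. The lower bound on $|\ell|$ gives $n^{-1}\sum_k(|\ell(f_k)|^2+\delta^2)^{-1}\le C/\delta$. Hence

$$\|(1-g\ell)e\|^2\le C\delta,\qquad\|\bar ge\|^2\le C/\delta.$$

Multiply $g$ by a fixed smooth cutoff, equal to $1$ on $[0,1]$ and supported in $(-1,2)$, and extend it with period $2\pi$. Its third derivative is at most $C\delta^{-4}$, so its Fourier coefficients of index $j\neq0$ are at most $C\delta^{-4}|j|^{-3}$. Therefore $|\langle[G\ell,g]e,e\rangle|\le C\delta^{-4}\vartheta$, where

$$\vartheta=\sum_{j\ne0}|j|^{-3}\sum_{k=0,1}\big|\langle[GF^k,e^{ijF}]e,e\rangle\big|.$$

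This quantity does not depend on $u$ or $\delta$, and $\mathbb E_{\mathbb Q}\vartheta\le\nu$ by (8).

Cauchy–Schwarz for the form $G$ now gives

$$a=\langle G(1-g\ell)e,e\rangle+\langle G\ell e,\bar ge\rangle+\langle[G\ell,g]e,e\rangle\le C\big(\sqrt{a\delta}+\sqrt{\mu/\delta}+\delta^{-4}\vartheta\big).$$

Take $\delta$ to be a small constant times $a$, which is allowed unless $a\le C/n$. In either case $a^3\le C(\mu+\vartheta^{3/5}+n^{-3})$. Substitute this in (12) and use $1/r\le L$ and $n\ge D$. ∎

We now choose the control.

**Lemma 6.** *Under (3), for every $r\in[1/L,L]$,*

$$\Big((1-2\varepsilon)L\int_r^{Kr}\tilde\alpha^2\,ds\Big)^{1/2}\le1+CL^{-1/7}\sqrt{L/r}.$$

*Proof.* We may assume that the integral exceeds $1/L$. Let $\varphi$ be the multiple of $\tilde\alpha\,1_{[r,Kr]}$ with $\int\varphi^2=2(1-2\varepsilon)L$. It satisfies (6), because $\tilde\alpha\le1$. Put $R=\sqrt{L/r}\ge1$ and $\eta=L^{-1/7}$. Then

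$$\int\varphi\,ds\le CrR,\qquad\zeta:=\int\varphi\,a_s\,ds\le CR.$$

Write the estimated field $\hat E=\langle M_r,e_v\rangle$ as $|\hat E|\theta$ with $|\theta|=1$. Let $\tau$ be the first time at which $\int_r^\tau\varphi\,\langle\Gamma_s^+e_v,e_v\rangle\,ds=|\hat E|$, or $Kr$ if there is none. The control has two stages.

1. For $r\le s<\tau$, take $u_s=-\varphi\theta\,(1,1)$. This pushes the estimated field toward the origin. Let $y=T_vM_r+\int_r^\tau A_su_s\,ds$, and write $y_2=|y_2|\theta'$ with $|\theta'|=1$.
2. For $\tau\le s\le Kr$, take $u_s=\varphi\lambda_sA_s^{-1}(0,\theta')$, or $0$ if $\lambda_s=0$. This pushes $y_2$ outward and leaves $y_1$ fixed.

Suppose that $\zeta\ge|\hat E|+\eta R$ and that the control is not switched off. Since $a_s\le\langle\Gamma_s^+e_v,e_v\rangle$, the first stage is completed, and $\int_\tau^{Kr}\varphi\,a_s\,ds\ge\eta R$.

In the first stage, the two components of $A_su_s$ add up to

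$$-\varphi\big(\theta\langle\Gamma_s^+e_v,e_v\rangle+\bar\theta\langle\Gamma_s^-e_v,e_v\rangle\big).$$

Hence $|y_1+y_2|\le\delta_1:=\int\varphi\,|\langle\Gamma_s^-e_v,e_v\rangle|\,ds$.

The second stage gives $y^{\rm end}=(y_1,y_2+\Delta\theta')$ with $\Delta=\int_\tau^{Kr}\varphi\lambda_s\,ds$. Put $\delta_2=\int\varphi\,\omega_s\,ds$. Lemma 5 and Hölder's inequality give

$$\Delta\ge cr^2\frac{(\eta R)^3}{(\int\varphi)^2}-\delta_2\ge c\eta^3R-\delta_2,\qquad\text{and}\qquad\Phi(y^{\rm end})\ge\frac{\Delta-3\delta_1}2.$$

Both $\delta_1$ and $\delta_2$ have $\mathbb Q$-mean at most $\nu$. For $\delta_1$ this follows from (9), Cauchy–Schwarz and $\int\mathbb E\operatorname{tr}\Gamma_s^2\,ds\le2n$. Also, by (3),

$$\mathbb Q\big(\Phi(T_vX)>0\big)\le2H/D\le\nu.$$

Since $\Phi$ is Lipschitz and $\eta^3R\ge L^{-3/7}$, outside an event of $\mathbb Q$-probability at most $\nu$ the inequality $\zeta\ge|\hat E|+\eta R$ forces $|T_vX-y^{\rm end}|\ge c\eta^3R$. Lemma 4 yields

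$$\mathbb Q\big(\zeta\ge|\hat E|+\eta R\big)\le\frac C{r\eta^6R^2}+\nu\le C\eta.$$

Because $\Lambda_r=1$, we have $\mathbb E_{\mathbb Q}|\hat E|^2=\mathbb E\|M_r\|^2/n\le2$. Together with $\zeta\le CR$, this gives $\mathbb E_{\mathbb Q}\zeta\le\sqrt2+C\eta R$. On the other hand, (7) gives

$$\mathbb E_{\mathbb Q}\zeta\ge\int\varphi\,\tilde\alpha\,ds-\nu=\Big(2(1-2\varepsilon)L\int_r^{Kr}\tilde\alpha^2\,ds\Big)^{1/2}-\nu.$$

Comparing the two bounds proves the lemma. ∎

The last step uses a single-crossing comparison with the Gaussian case, as in [16]. We now return to general $D$ and $w$.

**Theorem 1.** *Let $L=\ln\min(D,1/w)$ and $n\ge e^L$. Every admissible input satisfies, for every $\rho>0$,*

$$\frac1nI(X;X+Z)\le\Psi(\rho/L)+o(1),$$

*where the error tends to zero as $L\to\infty$, uniformly in all other parameters.*

*Proof.* We use $\Psi(qS)\le\Psi(S)+\ln q$ for $q\ge1$, which is immediate from (1). It allows us to replace $D$ by $\lfloor e^L\rfloor$ and $L$ by $\ln\lfloor e^L\rfloor$, so that $w\le1/D$.

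By Lemma 1 and averaging, some deterministic time shift of $\sqrt2X$ satisfies (3). For this new vector, which we again call $X$, the information to be bounded is $I(X;O_\rho)$. Replacing $X$ by $0$ outside a large ball preserves (3). Since mutual information is lower semicontinuous, we may assume that $X$ is bounded.

Below, $O(\varepsilon)$ has an absolute constant, and $L$ is large in terms of $\varepsilon$. From $(x-K/s)_+\le sx^2/K$ and (5) we obtain $\alpha-\tilde\alpha\le-s\alpha'/K$. Integration by parts and $s\alpha\le1$ then give, respectively,

$$\int_0^x\alpha\le2\int_0^x\tilde\alpha\quad(x>0),\qquad\alpha^2-\tilde\alpha^2\le-\frac2K\alpha'.\tag{13}$$

By Lemma 6 and Cauchy–Schwarz, $\int_r^{2r}\tilde\alpha\le2\sqrt{r/L}+CL^{-1/7}$. Sum this over the $O(\ln L)$ values $r=2^{-j}\varepsilon^2L\ge1/L$ with $j\ge1$, and use $\tilde\alpha\le1$ on $[0,2/L]$. With (13), this gives

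$$\int_0^{\varepsilon^2L}\alpha\,ds=O(\varepsilon).\tag{14}$$

Next apply Lemma 6 with $r=\varepsilon^2L$. By (13) and $2L\alpha(\varepsilon^2L)/K\le2\varepsilon$,

$$L\int_{\varepsilon^2L}^{L/\varepsilon}\alpha^2\,ds\le q\qquad\text{for some }q\text{ with }1\le q\le1+O(\varepsilon).\tag{15}$$

Let $\rho\le\rho_0:=L/(2\varepsilon)$, and put

$$S=q\rho/L,\qquad m(x)=\frac Lq\,\alpha\Big(\varepsilon^2L+\frac{Lx}q\Big).$$

Then $m'\le-m^2$ by (5), and $\int_0^Sm^2\le1$ by (15). Let $b\in(0,1)$ solve $b(b+S)=S$, and let $m_0(x)=1/(b+x)$. Then

$$\int_0^Sm_0^2=1,\qquad\int_0^Sm_0=\ln(1+S+b)=\Psi(S).$$

The function $1/m(x)-x$ is nondecreasing, with $1/0=\infty$. So for some $x_0\in[0,S]$ we have $m\ge m_0$ before $x_0$ and $m\le m_0$ after it. It follows that $m^2-m_0^2\ge2m_0(x_0)(m-m_0)$ almost everywhere on $[0,S]$. Integrating gives $\int_0^Sm\le\Psi(S)$. With (14),

$$\int_0^\rho\alpha\,ds\le\Psi(\rho/L)+O(\varepsilon).$$

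For $\rho>\rho_0$, add $\int_{\rho_0}^\rho\alpha\le\ln(\rho/\rho_0)$ to the bound at $\rho_0$. Since $\ln S\le\Psi(S)\le\ln(2+S)$, the same estimate results. The theorem follows from (5), because $\varepsilon$ is arbitrary. ∎

The theorem also limits how much of the power can be put into the modulation.

**Corollary 1.** *Let $n\ge e^L$, let $X$ be admissible, and suppose that $(X_1,\dots,X_{n-1})$ has differential entropy $(n-1)\ln(\pi e\mathcal N)$. Then the entropy power satisfies $\mathcal N\le(1+o(1))/L$.*

*Proof.* Take $\rho=SL$ with $S$ fixed. The entropy power inequality and Theorem 1 give $(1-1/n)\ln(1+SL\mathcal N)\le\ln(2+S)+o(1)$. Let $L\to\infty$ and then $S\to\infty$. ∎

## IV. Encoding information on the intensity of a dispersed field

To count the windings caused by a Gaussian perturbation we use a form of Rice's formula [6].

**Lemma 7.** *Let $p$ be a polynomial without zeros in $|z|\le1$. Let $g(z)=\sum_{k<n}g_kz^k$ have independent centered circular Gaussian coefficients. Put $\varsigma^2=\sum\mathbb E|g_k|^2>0$ and $\bar k=\varsigma^{-2}\sum k\,\mathbb E|g_k|^2$. The mean number of zeros of $p+g$ in $|z|<1$ is the average over $|z|=1$ of*

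$$e^{-|p|^2/\varsigma^2}\big(\bar k-\operatorname{Re}(zp'/p)\big).$$

*Proof.* The logarithmic moment of a noncentral Gaussian variable is

$$\mathbb E\ln|p(z)+g(z)|=\ln|p(z)|+\frac12\int_{|p(z)|^2/\mathbb E|g(z)|^2}^\infty\frac{e^{-y}}y\,dy.$$

Average over $\arg z$ and differentiate in $\ln|z|$ at $|z|=1$. By Jensen's formula, the left side gives the mean number of zeros and $\ln|p|$ contributes nothing. The last term gives the stated expression. ∎

The construction below combines Shannon's volume method [17] with a lower bound for the Gaussian measure of an intersection of convex sets, in the manner of Gluskin [18]. For the latter we use Royen's correlation inequality [19]: a centered Gaussian measure $\mathbb P$ satisfies $\mathbb P(\mathcal K_1\cap\mathcal K_2)\ge\mathbb P(\mathcal K_1)\mathbb P(\mathcal K_2)$ for all closed convex sets $\mathcal K_1,\mathcal K_2$ symmetric about the origin.

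**Theorem 2.** *Let $L=\ln\min(D,1/w)$ be sufficiently large. For all large $n$ there are admissible inputs $X$ such that, for every $\rho>0$,*

$$\liminf_{n\to\infty}\ \inf_{\xi\in[0,D]}\frac1nI\big(X;|E_{Y_\xi}|^2\big)\ge\ln(1+\rho/L)-o(1).$$

*Here $|E_{Y_\xi}|^2$ is the whole intensity waveform, and the error is uniform in $\rho$.*

*Proof.* Put $\delta=L^{-1/8}$ and $\sigma^2=(1-4\delta)^2/L$. Take the carrier $X_0=(1-\delta)\sqrt n$. A prime will denote the remaining $n-1$ coordinates. Let $G\in\mathbb C^{n-1}$ have independent circular Gaussian entries of variance $\sigma^2$.

*The case $D\ge1/w$.* Take $X'=G$. The power constraint holds, and Lemma 7 gives $\mathbb E N(U_\xi X)\le ne^{-L}=nw$ for every $\xi$.

*The case $D<1/w$.* Let $\mathcal K$ be the set of $x'$ such that $|E_{U_\xi(0,x')}(t)|\le1-2\delta$ for all $t$ and all $\xi\in[0,D]$. Cover $[0,n]\times[0,D]$ by $n\lceil D\rceil$ unit squares.

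The field generated by $G$ and its derivatives up to order two have variance $O(\sigma^2)$. By the Sobolev inequality, its supremum on one square has mean $O(\sigma)$, which is below $\delta$. This supremum is a 1-Lipschitz function of $G$. By Gaussian concentration, it exceeds $1-2\delta$ with probability at most

$$e^{-(1-3\delta)^2/\sigma^2}\le D^{-1-2\delta}.$$

Royen's inequality therefore gives $\mathbb P(G\in\mathcal K)\ge\exp(-4nD^{-2\delta})$.

Let $\mathcal K'$ be the part of $\mathcal K$ on which $\|x'\|^2/((n-1)\sigma^2)$ lies in $[1-\delta,1+\delta]$. The vector $G$ violates this norm condition with probability at most $2e^{-c\delta^2n}$, with $c$ absolute, and $D^{-2\delta}=o(\delta^2)$. Hence $\mathbb P(G\in\mathcal K')\ge e^{-\delta(n-1)}$ for large $n$. The density of $G$ on $\mathcal K'$ is at most $(\pi\sigma^2e^{1-\delta})^{-(n-1)}$, so

$$\operatorname{vol}\mathcal K'\ge(\pi e\,\sigma^2e^{-2\delta})^{n-1}.$$

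Take $X'$ uniform on $\mathcal K'$. The power constraint holds. For every $\xi\in[0,D]$, the maximum principle shows that the polynomial representing $U_\xi X$ has modulus between $\delta$ and $2$ on the closed disc. The signal is thus of minimum phase over the whole range.

*The information rate.* Write $Y=Y_\xi$. In both cases the entropy power inequality gives

$$I(X;Y')\ge(n-1)\ln(1+\rho\sigma^2e^{-2\delta})\ge(n-1)\big[\ln(1+\rho/L)-O(\delta)\big].\tag{16}$$

We may assume $\rho\ge\sqrt L$, since otherwise $\ln(1+\rho/L)=o(1)$. In the first case, Lemma 7 gives $\mathbb EN(Y)/n\le e^{-\sqrt L/4}$. In the second, apply it conditionally on $X$, with Bernstein's inequality $|p'|\le2n$. This gives $\mathbb EN(Y)/n\le(1+2/\delta)e^{-L^{1/4}}$. Both bounds are $o(1)$.

The intensity determines the zeros of $Y$ up to reflection in the unit circle [1], [7]. Record which of them lie inside by a binary word of length $n-1$. Its mean weight is $\mathbb EN(Y)$, so by subadditivity and concavity its entropy is at most $n\cdot o(1)$. The word and the intensity together determine $e^{-i\theta}Y'$, where $\theta=\arg Y_0$.

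The angle $\theta$ is independent of $(X,Y')$. Therefore

$$I(X;Y')\le I(X;e^{-i\theta}Y')+I(\theta;e^{-i\theta}Y'\mid X)\le I(X;e^{-i\theta}Y')+\ln(1+\rho n).$$

The last step holds because, given $X$, the angle modulates a single complex direction in white Gaussian noise. Consequently

$$I(X;|E_Y|^2)\ge I(X;Y')-n\cdot o(1)-\ln(1+\rho n),$$

and (16) completes the proof. ∎

The output of an ideal KK receiver is in one-to-one correspondence with the intensity, so it carries the same information. Define the capacities under intensity detection and field detection by

$$\mathcal C_{\rm I}=\liminf_{n\to\infty}\sup_X\inf_{\xi\in[0,D]}\frac1nI(X;|E_{Y_\xi}|^2),\qquad\mathcal C_{\rm F}=\limsup_{n\to\infty}\sup_X\frac1nI(X;X+Z),$$

with both suprema over admissible inputs.

**Corollary 2.** *As $L=\ln\min(D,1/w)\to\infty$, uniformly in $\rho$,*

$$\ln(1+\rho/L)-o(1)\le\mathcal C_{\rm I}\le\mathcal C_{\rm F}\le\Psi(\rho/L)+o(1)\le\ln(1+\rho/L)+\ln\tfrac43+o(1).$$

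*If also $\rho/L\to\infty$, then $\ln(1+\rho)-\mathcal C-\ln L\to0$ for both capacities. If instead $\rho/L\to0$, both capacities tend to zero.*

*Proof.* Combine Theorems 1 and 2 with the data processing inequality. With $b(b+S)=S$ as above,

$$\frac{e^{\Psi(S)}}{1+S}=\frac1{1-b(1-b)}\le\frac43,$$

and this ratio tends to $1$ as $S\to0$ or $S\to\infty$. ∎

For large $L$ and $\rho\gg L$, these results show how much shaping can achieve. If $D\ge1/w$, an unshaped Gaussian signal with a carrier-to-signal power ratio close to $\ln(1/w)$ is already asymptotically optimal. If $D<1/w$, shaping removes all windings and lowers the SNR penalty to $\ln D$. No format improves on these penalties by a fixed factor.

The loss comes from the minimum phase constraint. Without that constraint, a Gaussian input is invariant in law under dispersion, and the bound of [7] gives direct detection a rate of at least $\log_2(1+\rho)-1$ bits for every $\xi$. It was observed in [1] that every band-limited field shares its intensity with a minimum phase field. Corollary 2 shows that requiring minimum phase over a range of dispersion can nevertheless cost arbitrarily many bits relative to other direct-detection systems.

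As an indication of scale, take $B=100$ GHz, $|\beta_2|=21.7$ ps²/km, and any fiber length up to 80 km. Then $D\approx340$, and for $w=0$ the leading term of the loss is $\log_2\ln D\approx2.5$ bits. Our error terms are asymptotic and do not certify this value at finite $D$.

## V. Time-frequency duality

The same vectors can be read with time and frequency exchanged. Then $x$ is a causal sequence of $n$ samples, $E_x$ is its spectrum, and $U_\xi$ is a linear chirp. Theorems 1 and 2 apply unchanged to causal sequences that must remain of minimum phase over a range of chirp rates, with the power spectrum in place of the intensity.

## VI. Conclusions

For long periodic signals in white Gaussian field noise, and for large $L=\ln\min(D,1/w)$, keeping minimum phase over a dispersion range $D$ up to a winding rate $w$ costs $\log_2L+o(1)$ bits per degree of freedom when $\rho/L\to\infty$. No modulation format or receiver does better, and intensity detection suffices to reach this value. When $\rho$ is comparable to $L$, our bounds leave an asymptotic gap of at most $\log_2(4/3)<0.42$ bit. We do not know which of the two, if either, is exact in that range.

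## References

[1] A. Mecozzi, "A necessary and sufficient condition for minimum phase and implications for phase retrieval," arXiv:1606.04861, 2016.

[2] A. Mecozzi, C. Antonelli, and M. Shtaif, "Kramers–Kronig coherent receiver," *Optica*, vol. 3, pp. 1220–1227, 2016.

[3] A. Mecozzi, C. Antonelli, and M. Shtaif, "Kramers–Kronig receivers," *Adv. Opt. Photon.*, vol. 11, pp. 480–517, 2019.

[4] Z. Li et al., "SSBI mitigation and the Kramers–Kronig scheme in single-sideband direct-detection transmission with receiver-based electronic dispersion compensation," *J. Lightw. Technol.*, vol. 35, pp. 1887–1893, 2017.

[5] C. Sun, D. Che, H. Ji, and W. Shieh, "Investigation of single- and multi-carrier modulation formats for Kramers–Kronig and SSBI iterative cancellation receivers," *Opt. Lett.*, vol. 44, p. 1785, 2019.

[6] S. O. Rice, "Noise in FM receivers," in *Time Series Analysis*, M. Rosenblatt, Ed. Wiley, 1963.

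[7] A. Mecozzi and M. Shtaif, "Information capacity of direct detection optical transmission systems," arXiv:1711.01888, 2017.

[8] A. Tasbihi and F. R. Kschischang, "On the capacity of waveform channels under square-law detection of time-limited signals," arXiv:2001.08138, 2020.

[9] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*. Cambridge Univ. Press, 1991.

[10] H. L. Montgomery, "The analytic principle of the large sieve," *Bull. Amer. Math. Soc.*, vol. 84, pp. 547–567, 1978.

[11] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, pp. 532–569, 2013.

[12] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, pp. 7423–7426, 2022.

[13] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001, chs. 7–8.

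[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, pp. 1261–1282, 2005.

[15] F. R. K. Chung, R. L. Graham, and R. M. Wilson, "Quasi-random graphs," *Combinatorica*, vol. 9, pp. 345–362, 1989.

[16] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, pp. 2371–2385, 2011.

[17] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, pp. 379–423 and 623–656, 1948.

[18] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, pp. 85–96, 1989.

[19] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions," arXiv:1408.1028, 2014.
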